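# Transferring Minimax Estimators of a Normal Mean to Location Families with Finite Variance

Claude

*Autonomous unpublished manuscript*

Suppose that $X=\theta+\varepsilon$ in $\mathbb R^p$, where $\varepsilon$ has mean zero and a known positive definite covariance matrix, and that $\theta$ is estimated under a known quadratic loss. Call the risk of $X$ minus the risk of an estimator its gain. For any two known error distributions with the same covariance matrix and any $c<1$, we construct a convolution operator acting on all estimators with bounded risk under the first distribution. The gain of the new estimator under the second distribution is everywhere at least $c$ times a fixed moving average of the original gain. Hence every minimax estimator of a normal mean can be modified to be minimax for any such error distribution. No symmetry, density or higher moment is needed. For $p\ge3$, normal minimax estimators can be transferred with the same type of guarantee to an *unknown* error distribution, given its covariance matrix and a bound on a moment of order $q>p+1$. For a single observation this is impossible when $2\le q\le p+1$. Applications are given to normal mixtures and sample means.

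*Key words and phrases:* minimax estimator, location family, normal mixture, quadratic loss, distribution-free domination.

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_p)'$ satisfy
$$X=\theta+\varepsilon,\qquad E\varepsilon=0,\qquad E\varepsilon\varepsilon'=\Sigma, \tag{1.1}$$
where $\Sigma$ is known and positive definite and the law of $\varepsilon$ does not depend on $\theta$. The loss for estimating $\theta$ is
$$(a-\theta)'Q(a-\theta), \tag{1.2}$$
with $Q$ positive definite. The estimator $X$ is minimax, with constant risk $r_0=\operatorname{tr}(Q\Sigma)$. So an estimator $\delta$ is minimax exactly when its *gain* $r_0-R(\theta,\delta)$ is nonnegative for all $\theta$.

For normal errors with $\Sigma=Q=I$, Stein [21] obtained many minimax estimators $X+g(X)$ from the inequality
$$\|g\|^2+2\nabla\cdot g\le0. \tag{1.3}$$
Chou and Strawderman [10] set out to modify Stein's estimators so that they stay minimax under a normal mixture, $X\mid\sigma\sim N(\theta,\sigma^2\Sigma)$. Their theorem applies to solutions of (1.3) which are homogeneous of degree $-1$ and have unimodal $\|g\|^2$. It requires $E\sigma^{-2}<\infty$ and multiplies $g$ by a factor of at most $1/E\sigma^{-2}$.

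Other results for general $g$ also rely on spherical symmetry. The method of Berger [1] covers all solutions of (1.3) for a restricted class of densities. For mixtures it needs $E\sigma^{-p}<\infty$; see [5, Section 3.2]. Brandwein and Strawderman [4] allow general spherical laws under superharmonicity and monotonicity conditions. Cellier and Fourdrinier [9] use an additional residual vector.

Without spherical symmetry, the exact results known to us concern particular estimators of James–Stein type, under further assumptions on the errors. See James and Stein [16], Brown [6], Shinozaki [20], Evans and Stark [11], and Fathi, Goldstein, Reinert and Saumard [12], who also question a step in [11]. Hansen [15] proves asymptotic domination in parametric models. Brown [8] argued heuristically that risk comparisons far from the origin are governed by differential inequalities like (1.3).

In this paper we show that *every* normal minimax estimator can be modified to be minimax in *every* model (1.1), with a lower bound on its gain at each $\theta$. The estimator need not satisfy (1.3).

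Section 2 proves this for a known error law, and shows that the transfer works between any two laws with the same covariance matrix. Section 3 treats an unknown error law, for which the critical moment order turns out to be $p+1$. Section 4 contains applications. In particular, under the moment bound of Section 3, every normal minimax risk function is asymptotically attained or bettered by estimators that are never worse than the sample mean, at any sample size.

## 2. A TRANSFER THEOREM FOR KNOWN ERROR DISTRIBUTIONS

We use the coordinates of [10]. Let $B'B=Q$ and put
$$Z=(B')^{-1}\Sigma^{-1}X,\qquad \mu=EZ,\qquad Y=\mu-Z,\qquad S=(B\Sigma B')^{-1}.$$
Then $Y$ has covariance matrix $S$, and $B\varepsilon=-S^{-1}Y$. Let $\mathcal P$ be the set of all laws with mean zero and covariance matrix $S$, and let $\phi$ be the normal density in $\mathcal P$.

Any estimator can be written as $X+B^{-1}g(Z)$ with $g$ Borel. Its loss is $\|g(Z)-S^{-1}Y\|^2$. If $Y$ has law $P$ and the risk is finite, its gain as a function of $\mu$ is
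$$W_P(g)=2\,a_P*g-P*\|g\|^2,\qquad a_P(dy)=y'S^{-1}P(dy), \tag{2.1}$$
where $*$ denotes convolution. The risk is bounded if and only if $P*\|g\|^2$ is bounded.

We identify integrable functions with measures and write $\hat\nu(\xi)=\int e^{i\xi'y}\nu(dy)$. For a matrix, $|\cdot|$ is the operator norm. The unit for convolution, scalar or matrix, is $\mathbf 1$. For a kernel $f$ put $f_L(y)=L^{-p}f(y/L)$.

Fix a radial Schwartz probability density $\psi$ such that $\hat\psi$ vanishes outside the unit ball. One may take the normalized square of a real radial Schwartz function whose transform vanishes for $\|\xi\|\ge1/2$.

The first lemma replaces Stein's identity. For $p=1$ it is the zero bias identity of Goldstein and Reinert [14].

**Lemma 1.** *For $P\in\mathcal P$ define a finite matrix valued measure $T_P$ by*
$$\int f\,dT_P=E\Big[YY'S^{-1}\int_0^1f(sY)\,ds\Big].$$
*Then $\hat T_P(0)=I$ and $\hat a_P(\xi)=i\xi'\hat T_P(\xi)$.*

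**Proof.** The first assertion says that $EYY'=S$. Since $EY=0$, we have $\hat a_P(\xi)=E[(e^{i\xi'Y}-1)Y'S^{-1}]$. Now use $e^{i\xi'Y}-1=i\xi'Y\int_0^1e^{is\xi'Y}ds$. ∎

The next lemma matches the linear terms of (2.1) under two laws exactly, while controlling the quadratic terms pointwise. Its proof combines the local inversion argument of Wiener's lemma [19] with a majorizing series of the kind used by Rubio de Francia [18].

**Lemma 2.** *Let $P,P_0\in\mathcal P$ and $0<\eta<1$. There are a probability density $k$ and an integrable $p\times p$ matrix function $K$ such that*
$$a_P*K=k*a_{P_0}, \tag{2.2}$$
$$|K|\le(1+\eta)k,\qquad P*k\le(1+\eta)k,\qquad P_0*k\ge(1-\eta)k. \tag{2.3}$$

**Proof.** Let $\chi$ be a real Schwartz function with $\hat\chi=1$ on the unit ball. If $\nu$ is a finite measure of total mass zero, dominated convergence gives
$$\|\nu*\chi_L\|_1\le\int\|\chi(\cdot-y/L)-\chi\|_1\,|\nu|(dy)\to0\qquad(L\to\infty). \tag{2.4}$$
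By Lemma 1 this applies to $A=(\mathbf 1-T_P)*\chi_L$ and $A_0=(\mathbf 1-T_{P_0})*\chi_L$. For large $L$ we may therefore define the integrable matrix function
$$D=\Big(\sum_{j\ge0}A^{*j}\Big)*(\mathbf 1-A_0)-\mathbf 1,$$
and $\|D\|_1\to0$ as $L\to\infty$. Put
$$\rho=|D|+|(P-\mathbf 1)*\chi_L|+|(P_0-\mathbf 1)*\chi_L|.$$
Using (2.4) again, fix $L$ so large that $\|\rho\|_1<\eta$. Let $k$ be the probability density proportional to
$$\sum_{j\ge0}\eta^{-j}\rho^{*j}*\psi_L,$$
and let $K=(\mathbf 1+D)*k$.

Shifting the summation index shows that $\rho*k\le\eta k$. Also $\hat k$ vanishes for $\|\xi\|>1/L$, so $\chi_L*k=k$. Thus each of $|D*k|$, $|P*k-k|$ and $|P_0*k-k|$ is at most $\rho*k\le\eta k$. This proves (2.3).

Since scalar kernels commute with matrix kernels, $\chi_L*K=K$. Hence
$$T_P*K=(\mathbf 1-A)*(\mathbf 1+D)*k=(\mathbf 1-A_0)*k=k*T_{P_0}.$$
Take Fourier transforms, multiply on the left by $i\xi'$, and apply Lemma 1 to obtain (2.2). ∎

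**Theorem 1.** *Let $p\ge1$, $P,P_0\in\mathcal P$ and $0<c<1$. There are a probability density $k$ and an integrable matrix function $K$, depending only on $P$, $P_0$ and $c$, such that*
$$W_P(cK*g)\ \ge\ c\,k*W_{P_0}(g)\quad\text{everywhere on }\mathbb R^p \tag{2.5}$$
*for every $g$ with bounded risk under $P_0$. In particular, if $X+B^{-1}g(Z)$ is minimax under $P_0$, then $X+cB^{-1}(K*g)(Z)$ is minimax under $P$.*

**Proof.** Choose $\eta>0$ with $c(1+\eta)^3\le1-\eta$, and take $k,K$ from Lemma 2. By (2.3),
$$k*\|g\|^2\le(1-\eta)^{-1}k*P_0*\|g\|^2,$$
which is bounded. So $|K|*\|g\|$ is bounded. By the Cauchy–Schwarz inequality $|a_{P_0}|*\|g\|$ is also bounded. Fubini's theorem and (2.2) now give
$$a_P*(K*g)=k*(a_{P_0}*g).$$
By Jensen's inequality and (2.3),
$$P*\|K*g\|^2\le(1+\eta)^2P*k*\|g\|^2\le\frac{(1+\eta)^3}{1-\eta}\,k*P_0*\|g\|^2\le\frac1c\,k*P_0*\|g\|^2 .$$
Substituting these two relations in (2.1) proves (2.5). ∎

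**Remark 1.** We have $\sup\|cK*g\|\le\sup\|g\|$, so a limit on the length of the correction is preserved. Invariance of $g$ under translations along a subspace is also preserved. With several observations, any unbiased equivariant estimator with finite nonsingular covariance matrix, such as Pitman's, can take the place of $X$.

## 3. UNKNOWN ERROR DISTRIBUTIONS

In this section $p\ge3$. The kernel $K$ of Theorem 1 depends on $P$. We now seek one estimator that works throughout
$$\mathcal P(q,M)=\{P\in\mathcal P: E_P\|Y\|^q\le M\}.$$

Call $g$ a *gradient* if it is locally integrable and $\partial_ig_j=\partial_jg_i$ in the sense of distributions. Let $\Gamma(z)=z/(\omega\|z\|^p)$, where $\omega$ is the area of the unit sphere. Then $\Gamma$ is a gradient and $\nabla\cdot\Gamma=\mathbf 1$. The letter $C$ denotes constants which may change from line to line.

**Lemma 3.** *Suppose $w=W_\phi(g)\ge0$. Put $G=\phi*g$ and $\Lambda=w+\phi*\|g\|^2$.*

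(i) *$\Lambda=-2\nabla\cdot G$. Both $\Lambda$ and $\|\nabla w\|$ are bounded by constants depending only on $S$.*

(ii) *$\int wf^2\le4\int\|\nabla f\|^2$ for every Lipschitz $f$ with compact support. The integral of $\Lambda$ over any ball of radius $R$ is at most $CR^{p-2}$.*

(iii) *$\|\Gamma\|*\Lambda$ is bounded. If $g$ is a gradient, then $G=b-\frac12\Gamma*\Lambda$ for a constant vector $b$.*

**Proof.** The risk lies between $0$ and $r_0$, so $w\le r_0$ and $\phi*\|g\|^2\le4r_0$. Thus the integrals of $\|g\|^2$ over unit balls are uniformly bounded. We may therefore differentiate the Gaussian kernels in $G$ and in (2.1), and the derivatives are uniformly bounded. Since $a_\phi=-(\nabla\phi)'$, (i) follows.

Jensen's inequality gives $\|G\|^2\le\Lambda-w$. Integration by parts gives
$$\int\Lambda f^2=4\int f\,G'\nabla f .$$
The right side is at most $\int\|G\|^2f^2+4\int\|\nabla f\|^2$, which proves the first part of (ii). It is also at most $\frac12\int\Lambda f^2+8\int\|\nabla f\|^2$. Take $f$ equal to one on the given ball and decreasing linearly to zero at twice its radius. This proves the second part.

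Summation over dyadic shells, using (i) and (ii), shows that $\|\Gamma\|*\Lambda$ is bounded. If $g$ is a gradient, $G+\frac12\Gamma*\Lambda$ is a bounded gradient with zero divergence. Its coordinates are harmonic, hence constant. ∎

Now fix $q>p+1$, $M<\infty$ and $L_0>0$. Put $\gamma=\min(p+1,q-1)$, so that $p<\gamma\le p+1$. Let $t$ be the multivariate $t$ density proportional to $(1+\|y\|^2)^{-\gamma/2}$, and put
$$\kappa=t*\psi .$$
To cover sample means as well as single observations, let $\mathcal P_n(q,M)$ be the set of laws of $n^{-1/2}(Y_1+\dots+Y_n)$, where the $Y_i$ are independent with laws in $\mathcal P(q,M)$. In Lemma 4 and Theorem 2, constants depend only on $p,q,M,S$ and $L_0$.

**Lemma 4.** *Let $n\ge1$, $L\ge L_0$, $h=1/(L\sqrt n)$ and $P\in\mathcal P_n(q,M)$. Put $J=-a_P*t_L*\Gamma$. Then*
$$|P*t_L-\phi*t_L|\le Ch\,t_L,\qquad |J-\phi*t_L|\le Ch\,t_L .$$

**Proof.** We use Lindeberg's replacement method with errors measured relative to $t$. Each derivative of $t$ is bounded by a multiple of $t$, and
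$$C^{-1}(1+\|y\|)^{-\gamma}\le t(x-y)/t(x)\le C(1+\|y\|)^{\gamma}. \tag{3.1}$$
Treating $\|y\|\le1$ and $\|y\|>1$ separately, we get
$$\big|t(x-y)-t(x)+y'\nabla t(x)-\tfrac12y'\nabla^2t(x)y\big|\le C(\|y\|^3+\|y\|^\gamma)\,t(x). \tag{3.2}$$

Let $H=t*\Gamma$, so that $\nabla\cdot H=t$. By Newton's theorem,
$$H(x)=x\int_0^1s^{p-1}t(sx)\,ds=\Gamma(x)\int_{\|y\|\le\|x\|}t(y)\,dy .$$
The first formula shows that $H$ is smooth. The second shows that its derivatives of order $j\le2$ are bounded by $C(1+\|x\|)^{1-p-j}$. Writing $\nabla H$ for the Jacobian matrix, we claim that
$$\|H(x-y)-H(x)+\nabla H(x)y\|\le C(\|y\|^2+\|y\|^\gamma)\,t(x). \tag{3.3}$$
If $\|y\|\le(1+\|x\|)/2$, the left side is at most $C\|y\|^2(1+\|x\|)^{-p-1}$, which suffices because $\gamma\le p+1$. Otherwise it is at most $C+C\|y\|(1+\|x\|)^{-p}$. After division by $t(x)$ this is at most
$$C(1+\|x\|)^\gamma+C\|y\|(1+\|x\|)^{\gamma-p}\le C\|y\|^\gamma,$$
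which proves (3.3).

Let $N_1,\dots,N_n$ have density $\phi$ and be independent of each other and of the $Y_i$. Let $V$ be a sum containing, for each $i$, at most one of $hY_i$ and $hN_i$. The Marcinkiewicz–Zygmund inequality gives $E\|V\|^\gamma\le C(h\sqrt n)^\gamma\le C$. By (3.1),
$$Et(x-V)\le Ct(x). \tag{3.4}$$

Put $U=h\sum_iY_i$. Rescaling gives
$$L^p(P*t_L)(Lx)=Et(x-U),\qquad L^pJ(Lx)=-\frac1{nh}\sum_iE\big[Y_i'S^{-1}H(x-U)\big].$$
Replace the $Y_i$ in $Et(x-U)$ by the $N_i$, one at a time. The first two moments agree, $\gamma>3$, and $h\le1/L_0$. So by (3.2) and (3.4) each replacement changes the expectation by at most $Ch^3t(x)$. Since $nh^3=h/L^2$, the first assertion follows.

Next let $U_i=U-hY_i$. Apply (3.3) at the point $x-U_i$ with $y=hY_i$. We have $EY_i=0$, $EY_iY_i'=S$ and $\gamma+1\le q$. Hence, by (3.4),
$$\big|-h^{-1}E[Y_i'S^{-1}H(x-U)]-Et(x-U_i)\big|\le Ch\,t(x).$$
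By (3.2) and (3.4), also $|Et(x-U_i)-Et(x-U)|\le Ch\,t(x)$. Averaging over $i$ gives $|J-P*t_L|\le Ch\,t_L$, and the second assertion follows from the first. ∎

**Theorem 2.** *Let $p\ge3$, $q>p+1$, $M<\infty$ and $L_0>0$. There is a constant $C_0>0$ with the following property. Let $n\ge1$ and $L\ge L_0$ satisfy*
$$c=1-\frac{C_0}{L\sqrt n}>0 .$$
*Then, for every gradient $g$ with $W_\phi(g)\ge0$ and simultaneously for all $P\in\mathcal P_n(q,M)$,*
$$W_P(c\,\kappa_L*g)\ \ge\ c^2\,\kappa_L*W_\phi(g)\quad\text{everywhere on }\mathbb R^p. \tag{3.5}$$

**Proof.** Define $\zeta$ by $\hat\zeta(\xi)=\hat\psi(L\xi)e^{\xi'S\xi/2}$, so that $\zeta*\phi=\psi_L$. For $L\ge L_0$, the functions $\hat\psi(\xi)e^{\xi'S\xi/(2L^2)}$ are supported in the unit ball, and their derivatives of each order are bounded uniformly in $L$. Therefore
$$|\zeta(y)|\le CL^{-p}(1+\|y\|/L)^{-2p-2}.$$
By (3.1), $|\zeta|*t_L\le Ct_L$. Also by (3.1), both $\kappa_L$ and $\phi*\kappa_L$ lie between $C^{-1}t_L$ and $Ct_L$.

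Convolve the first estimate of Lemma 4 with $\psi_L$ and the second with $|\zeta|$. For a suitable constant $C_1$ and $\eta=C_1h$, we obtain
$$P*\kappa_L\le(1+\eta)\,\phi*\kappa_L,\qquad \zeta*J\ge(1-\eta)\,\kappa_L. \tag{3.6}$$
Take $C_0=2C_1$. Then $c=1-2\eta$, and so $c(1+\eta)\le1-\eta$.

Use the notation of Lemma 3. By part (iii),
$$\kappa_L*g=\zeta*t_L*G=b-\tfrac12\,\zeta*t_L*\Gamma*\Lambda ,$$
with all integrals absolutely convergent. The measure $a_P$ has total mass zero, and $\Lambda\ge0$. Hence
$$2a_P*\kappa_L*g=\zeta*J*\Lambda\ge(1-\eta)\,\kappa_L*\big(w+\phi*\|g\|^2\big).$$
By Jensen's inequality and (3.6),
$$P*\|\kappa_L*g\|^2\le(1+\eta)\,\kappa_L*\phi*\|g\|^2 .$$
It follows from (2.1) that $W_P(c\,\kappa_L*g)\ge c(1-\eta)\,\kappa_L*w\ge c^2\kappa_L*w$. ∎

**Remark 2.** The restriction to gradients loses no gain. For a normal mean under the loss (1.2), the generalized Bayes estimators form a complete class (Brown [7], Berger and Srinivasan [2]). Thus, given any estimator, there is one of the form $X+\Sigma\nabla\log m(X)$, with $m$ smooth and positive, whose risk is nowhere larger. Since $x=\Sigma B'z$, its correction is $g^*=B\Sigma\nabla_x\log m=\nabla_z\log m$, a gradient. So for *every* $g$ with $W_\phi(g)\ge0$, inequality (3.5) holds with $g^*$ in place of $g$ on the left.

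For $n=1$, the factor $c^2$ in (3.5) approaches one as $L\to\infty$. We now show that when $q\le p+1$, no positive factor and no averaging kernel will do, however the new estimator is constructed.

**Theorem 3.** *Let $p\ge3$, $2\le q\le p+1$ and $M>\int\|y\|^q\phi(y)\,dy$. There is a gradient $g$ with $W_\phi(g)\ge0$ for which no Borel function $f$, constant $c>0$ and probability density $k$ satisfy both*
$$W_P(f)\ge0\ \text{ for all }P\in\mathcal P(q,M)\qquad\text{and}\qquad W_\phi(f)\ge c\,k*W_\phi(g). \tag{3.7}$$

**Proof.** We construct a multiple shrinkage estimator, in the sense of George [13], with very many targets. We then show that protecting all the targets against outliers would need more gain than Lemma 3 allows.

*Step 1: the estimator.* Let $u(z)=(1+\|z\|^2)^{1-p/2}$, so that
$$-\Delta u=p(p-2)(1+\|z\|^2)^{-1-p/2}>0.$$
For each integer $d\ge1$, let $\mathcal E_d$ consist of the points of $d\mathbb Z^p$ within distance $R_d=d^{p/2}$ of the origin. Then
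$$\#\mathcal E_d\ge C^{-1}(R_d/d)^p=C^{-1}R_d^{p-2}. \tag{3.8}$$
Put $m_d(z)=\sum_{e\in\mathcal E_d}u(z-e)$. At most $C$ points of $\mathcal E_d$ lie within distance $d\sqrt p$ of $z$. Comparing the remaining terms with an integral gives
$$m_d(z)\le C+Cd^{-p}\int_{\|y\|\le CR_d}\|y\|^{2-p}dy\le C$$
uniformly in $d$ and $z$. Also $m_d\le2^{-d}$ outside some ball. Translate the sets $\mathcal E_d$, keeping the notation, so that these balls are disjoint.

Then $m=1+\sum_dm_d$ is bounded. Each derivative of $u$ is bounded by a multiple of $u$. So the series may be differentiated termwise, and $g=\nabla\log m$ is bounded with bounded derivatives. For every $e\in\mathcal E=\bigcup_d\mathcal E_d$, Stein's identity gives
$$W_\phi(g)=\phi*\Big(\frac{\|\nabla m\|^2}{m^2}-\frac{2\Delta m}{m}\Big)\ge C^{-1}\big(\phi*(-\Delta u)\big)(\cdot-e)>0 .$$

*Step 2: a competitor is large near each target.* Suppose that (3.7) holds. The last display gives a $\beta>0$ such that $W_\phi(f)(e)\ge\beta$ for all $e\in\mathcal E$. Lemma 3 applies to $f$. From now on let $\Lambda=W_\phi(f)+\phi*\|f\|^2$.

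If $N$ has density $\phi$, then
$$\beta\le2E\big[\|S^{-1}N\|\,\|f(e-N)\|\big].$$
Since $\phi*\|f\|^2$ is bounded, the Cauchy–Schwarz inequality gives an $A$, independent of $e$, such that the event $\|N\|>A$ contributes at most $\beta/2$. So there are $\beta_1>0$ and points $z_e$ with
$$\|z_e-e\|\le A,\qquad\|S^{-1}f(z_e)\|\ge\beta_1\qquad(e\in\mathcal E).$$

*Step 3: contamination.* For $\|v\|\ge1$, let $\delta_v$ be the unit mass at $v$. Let $\lambda_v$ be the function which vanishes outside the unit ball, is a polynomial of degree at most two inside it, and has the same moments of orders $0,1,2$ as $\delta_v$. Its coefficients are linear in these moments, so $|\lambda_v|\le C\|v\|^2\phi$. Put
$$P_v=\phi+\tau(\delta_v-\lambda_v),\qquad\tau=\tau_0\|v\|^{-p-1}.$$
For small $\tau_0>0$ this is a law in $\mathcal P$. Because $q\le p+1$, its $q$th absolute moment exceeds that of $\phi$ by at most $C\tau_0$. Thus, for small $\tau_0$, all the $P_v$ belong to $\mathcal P(q,M)$.

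Let $v$ make an angle of at most $\pi/3$ with $-S^{-1}f(z_e)$, and put $\mu=z_e+v$. The atom contributes at most $-\beta_1\tau\|v\|$ to $W_{P_v}(f)(\mu)$. Since $\Lambda$ is bounded, the term involving $\lambda_v$ contributes at most $C\tau\|v\|^2\Lambda(\mu)^{1/2}$. Therefore
$$0\le W_{P_v}(f)(\mu)\le2\Lambda(\mu)-\beta_1\tau\|v\|+C\tau^2\|v\|^4 .$$
Here $\tau\|v\|^3\le\tau_0$, and $C$ does not depend on $\tau_0$. After decreasing $\tau_0$ if necessary, we conclude that
$$\Lambda(z_e+v)\ge\tfrac14\beta_1\tau_0\|v\|^{-p}.$$

Integrate this over the cone of such $v$ with $1\le\|v\|\le d/4$, and sum over $e\in\mathcal E_d$. For large $d$ the resulting regions are disjoint and lie in one ball of radius $2R_d$. By (3.8), the integral of $\Lambda$ over that ball is at least $C^{-1}R_d^{p-2}\log(d/4)$. As $d\to\infty$ this contradicts Lemma 3(ii). ∎

**Remark 3.** Particular estimators can be made distribution-free with fewer moments; the one in [16] uses four. The order $p+1$ is the threshold for transferring all normal minimax estimators.

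## 4. APPLICATIONS

We begin with the setting of [10], where the kernel and the constant can be written explicitly. Let $\phi^{(v)}$ be the $N(0,vS)$ density.

**Corollary 1.** *Let $p\ge3$ and $X\mid\sigma\sim N(\theta,\sigma^2\Sigma)$, where $\sigma>0$ and $E\sigma^2<\infty$. Suppose $X+B^{-1}g(Z)$ is minimax when $\sigma\equiv1$, with gain $w$. For $v\ge1$ put*
$$c_v=\frac{E[\sigma^2(\sigma^2+v)^{-p/2}]}{E[(\sigma^2+v)^{-p/2}]}.$$
*Then $X+c_vB^{-1}(\phi^{(v)}*g)(Z)$ is minimax under the mixture, with gain at least $c_vE[\sigma^2\phi^{(\sigma^2+v-1)}]*w$. Moreover $c_v\to E\sigma^2$ as $v\to\infty$.*

**Proof.** Formula (2.1) does not require $Y$ to have covariance matrix $S$. Here $P=E\phi^{(\sigma^2)}$ and $a_P=-E[\sigma^2(\nabla\phi^{(\sigma^2)})']$. By Lemma 3(i) and Jensen's inequality, the gain is at least
$$c_vE[\sigma^2\phi^{(\sigma^2+v-1)}]*w+c_vE[(\sigma^2-c_v)\phi^{(\sigma^2+v)}]*\|g\|^2 .$$
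The last kernel vanishes at the origin by the choice of $c_v$. It is nonnegative elsewhere because $\phi^{(\sigma^2+v)}(y)/\phi^{(\sigma^2+v)}(0)$ increases with $\sigma^2$. This is the monotonicity argument of [1]. The limit of $c_v$ follows by dominated convergence. ∎

Thus Stein's limited translation estimators, and all other normal minimax estimators, can be modified for mixtures without homogeneity, unimodality or finiteness of $E\sigma^{-2}$.

For sample means, the cost of smoothing disappears in the limit, while domination holds exactly at every sample size.

**Corollary 2.** *Let $p\ge3$, $q>p+1$ and $M<\infty$. There are numbers $e_n\to0$, depending only on $p,q,M,\Sigma$ and $Q$, with the following property. Let $\delta$ be minimax for $N(\theta,\Sigma)$, with risk $R_N(\theta,\delta)$. For every $n\ge1$ there is a function $\delta_n$ of the sample mean such that*
$$nR(\theta,\delta_n)\le\min\{r_0,\ R_N(\sqrt n\,\theta,\delta)+e_n\}$$
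*for all $\theta$ and all samples of $n$ independent observations with mean $\theta$, covariance matrix $\Sigma$ and $q$th absolute central moment at most $M$. If $\delta$ has positive gain somewhere, then $nR(\theta,\delta_n)<r_0$ throughout.*

**Proof.** By Remark 2 we may assume that $\delta$ corresponds to a gradient $g$. Put $w=W_\phi(g)$. Apply Theorem 2 with $X$ equal to $\sqrt n$ times the sample mean, and divide the resulting estimator by $\sqrt n$.

For fixed $L$, taking $L_0=L$, the constant $c$ tends to one as $n\to\infty$. For fixed $n$, taking $L_0=1$, it is positive for large $L$. So we can choose $L_n\to0$, independently of $g$, such that the corresponding constants satisfy $0<c_n\to1$. By Lemma 3(i),
$$c_n^2\,\kappa_{L_n}*w\ge w-e_n,\qquad e_n=(1-c_n^2)r_0+C\int\min(1,L_n\|y\|)\kappa(y)\,dy\to0 .$$
The left side is nonnegative. It is positive everywhere if the continuous function $w$ is positive somewhere. Now use (3.5). ∎

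The last two applications use Theorem 1 in both directions. The first gives a result of [6, 16], for a single observation, without their extra moment conditions.

**Corollary 3.** *In the model (1.1) with a known error law, $X$ is inadmissible if $p\ge3$. If $p\le2$ and $\varepsilon$ has a density, $X$ is admissible.*

**Proof.** For $p\ge3$, transfer $g(z)=-(p-2)z/\|z\|^2$, whose normal gain is positive everywhere.

Let $p\le2$ and $W_P(g)\ge0$. Then $W_P(g/2)\ge\frac14P*\|g\|^2$. Transferring $g/2$ to the normal law gives an estimator with gain at least $\frac c4\,k*P*\|g\|^2$. Since $X$ is admissible in the normal case [16], this function vanishes identically. Integration shows that $g=0$ almost everywhere, so $W_P(g)=0$. ∎

Because $c$ may be taken arbitrarily close to one, Theorem 1 also gives exact asymptotic constants. The following eigenvalue calculation is in the spirit of Levit [17] and Bickel [3], who treated bounded parameter sets without the constraint of global minimaxity.

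**Corollary 4.** *Let $p\ge3$ and let $P\in\mathcal P$ be known. Let $s_P(R)$ be the supremum, over minimax estimators, of the infimum of the gain on the ellipsoid $\theta'\Sigma^{-1}Q^{-1}\Sigma^{-1}\theta\le R^2$. Then*
$$\lim_{R\to\infty}R^2s_P(R)=4j^2,$$
*where $j$ is the first positive zero of the Bessel function $J_{p/2-2}$. For $p=3$ the limit is $\pi^2$.*

**Proof.** The ellipsoid is the ball $\|\mu\|\le R$. Put $\nu=p/2-1$ and
$$U(z)=\begin{cases}\|z\|^{-\nu}J_\nu(j\|z\|),&\|z\|\le1,\\ J_\nu(j)\|z\|^{2-p},&\|z\|>1.\end{cases}$$
The identity $\frac{d}{dx}[x^\nu J_\nu(x)]=x^\nu J_{\nu-1}(x)$ shows that $U$ is positive and continuously differentiable. Also $-\Delta U=j^2U$ inside the unit ball, and $\Delta U=0$ outside it. Fix $c,\eta\in(0,1)$.

Let $R_+=(1+\eta)R$ and $g(z)=2\nabla_z\log U(z/R_+)$. Then $-\|g\|^2-2\nabla\cdot g$ equals $4j^2/R_+^2$ on the ball of radius $R_+$ and vanishes outside it. Transferring $g$ from $\phi$ to $P$ gives
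$$s_P(R)\ge\frac{4cj^2}{R_+^2}\int_{\|y\|\le\eta R}(k*\phi)(y)\,dy .$$

Conversely, suppose that a minimax estimator under $P$ has gain at least $s$ for $\|\mu\|\le R$. Transfer it to $\phi$, with averaging density $\tilde k$, and put $R_-=(1-\eta)R$. The resulting normal gain is nonnegative, and is at least $cs\int_{\|y\|\le\eta R}\tilde k$ for $\|\mu\|\le R_-$. Apply Lemma 3(ii) to $U(\cdot/R_-)$. This is permitted by a cutoff argument, since $U$ decays like $\|z\|^{2-p}$. As $\int\|\nabla U\|^2=j^2\int_{\|z\|\le1}U^2$, we obtain
$$c\,s_P(R)\int_{\|y\|\le\eta R}\tilde k(y)\,dy\le\frac{4j^2}{R_-^2}.$$
The densities $k$ and $\tilde k$ do not depend on $R$. Let $R\to\infty$, and then let $c\to1$ and $\eta\to0$. ∎

**Remark 4.** The transferred estimators are not claimed to be admissible. Theorem 1 gives no bound on the spread of $k$ that is uniform in $P$, and the constant $C_0$ in Theorem 2 depends on the dimension.
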